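\documentclass[letterpaper, 10 pt, onecolumn]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\B}{\mathbf{B}}

\title{\LARGE \bf
A Hamiltonian approach to local practical stability of Nonlinear Model Predictive Control: two counterexamples and a corrected theorem
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-time practical stability theorem stated in the 2022 preprint of Pagone, Boggio, Novara, Proskurnikov and Calafiore is shown to be false, and a short proof of a corrected version is given. If the least cost of reaching the reference is finite and upper semicontinuous near it, then every sufficiently small ball around the reference is finite-time practically stable, provided that the terminal weight is large enough and the sampling time is then small enough. The proof rests on the constancy of the Hamiltonian along the optimal prediction. Two counterexamples show that neither the semicontinuity nor the bound on the sampling time can be dropped.
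\end{abstract}

\section{INTRODUCTION}\label{intro}
Nonlinear Model Predictive Control (NMPC) obtains a feedback by solving a finite-horizon optimal control problem at each sampling time. The resulting loop need not be stable. Stability is classically enforced by a terminal equality constraint \cite{keerthi1988,mayne1990}, by a terminal cost that is a control Lyapunov function \cite{mayne2000}, or by a long horizon \cite{grimm2005,jadbabaie2005}.

Another option is to keep the horizon fixed and to weight its end heavily. In discrete time, Alamir proves stability in this way from reachability and a local control Lyapunov property of the stage cost \cite{alamir2017}, and studies a terminal penalty on the velocity in \cite{alamir2025}. In continuous time, Theorem~1 of Pagone et al.\ \cite{pagone2022} asserts that local reachability suffices: for the given horizon and sampling time, some diagonal terminal weight makes a prescribed ball around the reference finite-time practically stable. Its seven-part proof is marked there as preliminary. A later article \cite{pagone2025} reports a result of the same kind. Its hypotheses are not examined here, and our counterexamples concern \cite{pagone2022}.

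\emph{That theorem is false as stated, so we cannot prove it at full strength.} We obtain instead: i) two counterexamples; ii) a short proof of its conclusion for the same controller and all sufficiently small balls, when the cost of reaching the reference is upper semicontinuous and the sampling is fast enough; iii) a variant with a fixed sampling time and any initial state from which the reference is reachable. In this variant the optimal input is assumed to exist and is applied without being held, and states near the reference must be able to reach it within one sampling period at small cost.

The idea of the proof is to reuse the optimal input, unshifted, from the new state. Its cost changes at a rate equal to the Hamiltonian minus the stage cost. The Hamiltonian is constant, so it can be evaluated at the end of the horizon, where a large weight makes its upper bound small.

The ingredients are classical. The optimal value serves as a Lyapunov function in \cite{keerthi1988,mayne1990}, and \cite{mayne1990} also relies on the regularity of the value under a terminal equality constraint. The identity for the rate is a pointwise form of the fake Hamilton--Jacobi--Bellman equation of \cite{magni1997}. Treating sample-and-hold through a smooth function that touches the Lyapunov function from above follows \cite{clarke1997}. The vanishing of the terminal term is the usual convergence argument for penalty methods \cite{fiacco1968}.

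Section \ref{frame} describes the scheme and its optimality conditions. Section \ref{stab} proves the stability results, Section \ref{ex} gives the counterexamples, and Section \ref{concl} concludes.

\section{NMPC Framework}\label{frame}
The plant is
\begin{equation}\label{eq:sys}
\dot x=F(x,u)\doteq f(x)+g(x)u,\qquad x\in X_C\subseteq\mathbb{R}^{n_x},\quad u\in U_C\subset\mathbb{R}^{n_u}.
\end{equation}
Coordinates are translated so that the reference equilibrium is $(x_r,u_r)=(0,0)$. As in the stability proof of \cite{pagone2022}, the cost penalizes deviations from this pair. We write $|\cdot|$ for the Euclidean norm and $\B(r)=\{x:|x|\le r\}$.

Fix a horizon $T_p>0$ and positive definite matrices $\mathbf{Q},\mathbf{R}$, and let $q$ be the least eigenvalue of $\mathbf{Q}$. A measurable input $u:[0,T_p]\to U_C$ is \emph{admissible from $x$} if the solution $\hat x$ of \eqref{eq:sys} with $\hat x(0)=x$ exists and lies in $X_C$ on $[0,T_p]$. For the terminal weight $\mathbf{P}=p\mathbf{I}$, $p>0$, set
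\[
\ell(x,u)=x^T\mathbf{Q}x+u^T\mathbf{R}u,\qquad
I(x,u)=\int_0^{T_p}\ell(\hat x,u)\,\mathrm{d}\tau,\qquad
J(x,u)=I(x,u)+p|\hat x(T_p)|^2 .
\]
The optimal value and the cost of reaching the reference are
\begin{equation}\label{eq:ocp}
V(x)=\inf_u J(x,u),\qquad W(x)=\inf\{I(x,u):\hat x(T_p)=0\},
\end{equation}
both taken over admissible inputs. Thus $0\le V\le W$, $W(0)=0$, and $W$ does not depend on $p$.

\begin{assumption}\label{a:reg}
The maps $f,g$ are $\mathcal{C}^1$ with $f(0)=0$, the set $X_C$ is closed, and $U_C$ is compact and convex with $0\in U_C$.
\end{assumption}

\begin{assumption}\label{a:reach}
$W$ is finite on $\B(\epsilon_r)$ for some $\epsilon_r>0$. In particular, $\B(\epsilon_r)\subseteq X_C$.
\end{assumption}

Both assumptions belong to the setting of \cite{pagone2022}, the second being its reachability condition. That paper also asks that the equilibrium be isolated, which our proofs do not need. On $\B(\epsilon_r)\times U_C$, let $L>0$ bound $|F|$ and let $\Gamma$ be a Lipschitz constant of $F$ in $x$.

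\subsection{Pontryagin-based NMPC Solution}
The Hamiltonian and the co-state of a pair $(\hat x,u)$ are given by
\begin{equation}\label{eq:costate}
H(x,u,\lambda)=\ell(x,u)+\lambda^TF(x,u),\qquad
\dot\lambda=-\nabla_xH(\hat x,u,\lambda),\qquad \lambda(T_p)=2p\,\hat x(T_p).
\end{equation}
We use three textbook facts (see, e.g., \cite{clarke2013}).

\emph{Compactness.} A sequence of admissible pairs with trajectories in $\B(\epsilon_r)$ has a subsequence whose trajectories converge uniformly and whose inputs converge weakly in $L^2$. The limit pair is admissible, and its cost $I$ is at most the lower limit of the costs along the subsequence. This follows from the Arzel\`a--Ascoli theorem, since $F$ is affine in $u$ and $U_C,\ell$ are convex.

\emph{Gradient formula.} For any fixed input, optimal or not, $J$ is $\mathcal{C}^1$ in the initial state and $\nabla_xJ(x,u)=\lambda(0)$.

\emph{Minimum principle.} If $u^*$ minimizes $J(x,\cdot)$ and its trajectory is interior to $X_C$, then $u^*(\tau)$ minimizes $H(\hat x(\tau),\cdot,\lambda(\tau))$ over $U_C$ for almost every $\tau$, and the minimum value is constant on $[0,T_p]$.

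Since $H$ is strictly convex in $u$, its minimizer is unique and continuous in $\tau$. We identify $u^*$ with this continuous function. In particular $u^*(0)$ is well defined, and $u^*$ belongs to the piecewise continuous class used in \cite{pagone2022}.

\section{Closed-loop Local Stability and Convergence}\label{stab}
The Lyapunov-like function of \cite{pagone2022} is the squared $\mathcal{L}_2$-norm of the predicted error. Part~3 of that proof bounds the whole prediction by its endpoint through Gr\"onwall's inequality. This step is invalid, because the prediction and the equilibrium are driven by different inputs. We work with $V$ instead.

\begin{definition}\label{d:loop}
Let $0<T_S\le T_p$, $t_k=kT_S$ and $x_k=x(t_k)$. In the closed-loop system, the input on $[t_k,t_{k+1})$ is the constant $u_k^*(0)$, where $u_k^*$ is any admissible minimizer of $J(x_k,\cdot)$.
\end{definition}

\begin{definition}\label{d:stab}
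\textbf{Finite-time Practical Stability.} The ball $\B(\epsilon)$ is finite-time practically stable if there are $\rho>0$, $\delta_a>\epsilon$ and $\bar t<\infty$ such that:\\
(i) $x(0)\in\B(\rho)$ implies $x(t)\in\B(\epsilon)$ for all $t\ge0$;\\
(ii) $x(0)\in\B(\delta_a)$ implies $x(t)\in\B(\epsilon)$ for all $t\ge\bar t$.
\end{definition}

These definitions are those of \cite{pagone2022}, with (i) as our reading of its term ``locally stable'', which is not defined there. Its Theorem~1 claims that, for the given $T_S$ and each $\epsilon\in(0,\epsilon_r]$, some diagonal $\mathbf{P}>0$ makes $\B(\epsilon)$ finite-time practically stable. We add the following hypothesis.

\begin{assumption}\label{a:usc}
$W$ is upper semicontinuous on $\B(\epsilon_r)$. In particular, $W(x)\to0$ as $x\to0$.
\end{assumption}

\begin{lemma}\label{l:conf}
For $0<r\le\epsilon_r$ and $s>0$, let $m(r,s)=\frac{qr^2}{4}\min\{s,\frac{r}{2L}\}$. A solution of \eqref{eq:sys} with $\int_0^s\ell\,\mathrm{d}\tau<m(r,s)$ satisfies $|\hat x|<r$ on $[0,s]$.
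\end{lemma}

\begin{proof}
The speed in $\B(r)$ is at most $L$. Hence $|\hat x(\tau_0)|\ge r$ forces $|\hat x(\tau)|\ge r/2$ for all $\tau\in[0,s]$ with $|\tau-\tau_0|\le r/(2L)$. These times contribute at least $m(r,s)$ to the integral.
\end{proof}

\begin{theorem}\label{t:main}
\textbf{Closed-loop Local Finite-time Practical Stability.} Let Assumptions \ref{a:reg}--\ref{a:usc} hold. There is $\delta_a>0$ with the following property. For each $\epsilon\in(0,\delta_a)$ and each sufficiently large $p$, there is $\bar T_S>0$ such that, for all $T_S\le\bar T_S$, the ball $\B(\epsilon)$ is finite-time practically stable for the system of Definition \ref{d:loop}, with attraction radius $\delta_a$. Solutions from $\B(\delta_a)$ exist and satisfy the constraints at all times.
\end{theorem}

\begin{proof}
Fix $0<c<m(\epsilon_r/2,T_p)$, and choose $\delta_a\in(0,\epsilon_r]$ with $W\le c$ on $\B(\delta_a)$. Whenever $V(x)\le c$, Lemma \ref{l:conf} confines the optimal and nearly optimal trajectories from $x$ to $\B(\epsilon_r/2)$. So a minimizer $u^*$ exists by compactness, and the minimum principle applies to every minimizer. Write $z=\hat x(T_p)$ for its endpoint.

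Given $\epsilon$, choose $b>0$, $\rho\in(0,\delta_a]$ and $\eta$ so that
\[
2b<\min\{c,m(\epsilon,T_p)\},\qquad W\le b\ \text{ on }\B(\rho),\qquad \eta=q\rho^2/3 .
\]

\noindent\textbf{Part 1: The terminal cost vanishes}\\
We claim that $p|z|^2\to0$ as $p\to\infty$, uniformly over all minimizers with $V(x)\le c$. Take such minimizers for weights $p_n\to\infty$, with initial states $y_n$, endpoints $z_n$ and integral costs $I_n$. By compactness we may assume that they converge, with $y_n\to y$. Since $|z_n|^2\le c/p_n$, the limit input steers $y$ to $0$, so $\liminf I_n\ge W(y)$. As $I_n+p_n|z_n|^2\le W(y_n)$, Assumption \ref{a:usc} gives
\[
\limsup p_n|z_n|^2\le\limsup W(y_n)-W(y)\le0 .
\]
This proves the claim. From now on, fix any $p$ so large that $(\|\mathbf{Q}\|+2p\Gamma)|z|^2\le\eta$ whenever $V(x)\le c$.

\medskip\noindent\textbf{Part 2: One sampling period}\\
Let $V(x)\le c$ and $v=u^*(0)$. Evaluate the constant Hamiltonian at both ends of the horizon, and compare with $u=0$ at the final end:
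\begin{equation}\label{eq:key}
\ell(x,v)+\nabla_xJ(x,u^*)^TF(x,v)=\min_{u\in U_C}H(z,u,2pz)\le z^T\mathbf{Q}z+2p\,z^Tf(z)\le\eta .
\end{equation}
Let $y(t)$ be the response from $x$ to the held input $v$, so that $|y(t)-x|\le Lt$ for $t\le\epsilon_r/(2L)$. By Gr\"onwall's inequality, the predictions from $y(t)$ and from $x$ under the \emph{same} input $u^*$ differ by at most $Lte^{\Gamma T_p}$, as long as this number is below $\epsilon_r/2$. For such $t$, the input $u^*$ is admissible from $y(t)$.

The co-state equation is linear in $\lambda$, with data that are bounded and uniformly continuous on $\B(\epsilon_r)\times U_C$. Hence the co-states of the two predictions are bounded and their difference tends to $0$ with $t$, uniformly in $x$ and $u^*$. By the gradient formula and \eqref{eq:key}, there is $h>0$, independent of $x$ and $u^*$, such that on $[0,h]$
\[
\frac{\mathrm{d}}{\mathrm{d}t}J(y(t),u^*)=\nabla_xJ(y(t),u^*)^TF(y(t),v)\le2\eta-q|x|^2 .
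\]
Since $J(x,u^*)=V(x)$, integration gives
\begin{equation}\label{eq:step}
V(y(t))\le J(y(t),u^*)\le V(x)+t\,(2\eta-q|x|^2),\qquad 0\le t\le h .
\end{equation}

\noindent\textbf{Part 3: Finite-time practical stability}\\
Let $T_S\le\bar T_S\doteq\min\{h,T_p,b/(2\eta)\}$ and $t\in[t_k,t_{k+1}]$. If $V(x_k)\le b$, then \eqref{eq:step} gives $V(x(t))\le2b$. If $b<V(x_k)\le c$, then $|x_k|>\rho$, and \eqref{eq:step} gives $V(x(t))\le V(x_k)-\eta(t-t_k)$. By induction on $k$, every solution from $\B(\delta_a)$ is defined for all $t\ge0$ and satisfies
\[
V(x(t))\le\max\{2b,\,V(x(0))-\eta t\}\le c .
\]
In particular it stays in $X_C$. Moreover, $V(x(t))\le2b<m(\epsilon,T_p)$ for all $t\ge c/\eta$, and for all $t\ge0$ if $x(0)\in\B(\rho)$. At these times $|x(t)|<\epsilon$, by Lemma \ref{l:conf} applied to the optimal prediction from $x(t)$.
\end{proof}

\begin{remark}
Theorem \ref{t:main} differs from the claim of \cite{pagone2022} in three ways: Assumption \ref{a:usc}, the bound on $T_S$ (which depends on $\epsilon$ and $p$), and the range $\epsilon<\delta_a$. Section \ref{ex} shows that neither of the first two can be dropped. The third amounts to shrinking $\epsilon_r$, which preserves the assumptions. Some restriction of the range is unavoidable: if $X_C=\B(\epsilon_r)$, no attraction radius can exceed $\epsilon_r$.
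\end{remark}

The added assumption holds under the usual rank condition.

\begin{proposition}
Let Assumption \ref{a:reg} hold, let $X_C$ and $U_C$ contain $0$ in their interiors, and let the pair $(\partial_xf(0),g(0))$ be controllable. Then Assumptions \ref{a:reach} and \ref{a:usc} hold for some $\epsilon_r>0$.
\end{proposition}

\begin{proof}
Choose continuous inputs $v_a$, linear in $a\in\mathbb{R}^{n_x}$, that steer the linearized system from $0$ to $a$ in time $T_p$. For some $\kappa>0$, they take values in $U_C$ when $|a|\le\kappa$. Given an admissible $u$ steering $x$ to $0$, let $G(y,\theta,a)$ be the state reached at time $T_p$ from $y$ under the input $(1-\theta)u+v_a$. This map is $\mathcal{C}^1$ near $(x,0,0)$, where it vanishes. For $(x,u)=(0,0)$ we have $\partial_aG=\mathbf{I}$ at that point, so the implicit function theorem gives $W(y)\to0$ as $y\to0$.

Now let $x$ be near $0$ and let $u$ be nearly optimal for $W(x)$. Then $u$ is small in $L^2$, and its trajectory is uniformly small by Lemma \ref{l:conf}, whose proof works on any ball. By the variational equation, $\partial_aG$ is near $\mathbf{I}$ and $\partial_\theta G$ is near $0$ at $(x,0,0)$. Hence $G=0$ has a $\mathcal{C}^1$ solution $a(y,\theta)$ with $a(x,0)=0$ and $|\partial_\theta a(x,0)|<\kappa$. For each small $\theta>0$ and all $y$ close enough to $x$, it follows that $|a(y,\theta)|<\kappa\theta$. The convex combination $(1-\theta)u+\theta v_{a/\theta}$ is then admissible and steers $y$ to $0$. Letting $y\to x$ and then $\theta\to0$ gives $\limsup_{y\to x}W(y)\le I(x,u)$. Take the infimum over $u$.
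\end{proof}

If the optimal input is applied without being held, the standard shifting argument \cite{mayne2000} allows a fixed sampling time. Let $W_S$ be defined as $W$, with the horizon $T_S$ in place of $T_p$.

\begin{theorem}\label{t:arc}
\textbf{Implementation without Hold.} Let Assumptions \ref{a:reg} and \ref{a:reach} hold, fix $T_S\in(0,T_p]$, and suppose that $W_S(z)\to0$ as $z\to0$. Suppose that the infimum $V$ is attained when finite, and apply $u(t)=u_k^*(t-t_k)$ on $[t_k,t_{k+1})$. For each $\epsilon\in(0,\epsilon_r]$ and $M>0$, there are $\rho,\bar t>0$ such that, for all sufficiently large $p$, one has $|x(t)|<\epsilon$ for all $t\ge0$ if $|x(0)|\le\rho$, and for all $t\ge\bar t$ if $W(x(0))\le M$.
\end{theorem}

\begin{proof}
Resting at the origin costs nothing, so $W\le W_S$. Choose $b>0$ with $2b<\min\{M,m(\epsilon,T_p)\}$, and $\rho\in(0,\epsilon_r]$ with $W\le b$ on $\B(\rho)$. Let $\sigma=\min\{b,m(\rho,T_S)/2\}$, and take $p$ so large that $W_S<\sigma$ on $\B(\sqrt{M/p})$. If $V(x_k)\le M$, the predicted endpoint $z$ lies in this ball. Following the rest of $u_k^*$ from $x_{k+1}$ and then steering $z$ to $0$ gives
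\[
V(x_{k+1})\le V(x_k)-\int_{t_k}^{t_{k+1}}\ell\,\mathrm{d}t+\sigma .
\]
If $V(x_k)>b$, then $|x_k|>\rho$, and the integral is at least $2\sigma$ by Lemma \ref{l:conf}. So in all cases $V(x_{k+1})\le\max\{2b,V(x_k)-\sigma\}$. Thus $V(x_k)\le2b$ for $k\ge M/\sigma$, and for all $k$ if $|x(0)|\le\rho$. Between samples the plant follows the prediction, so Lemma \ref{l:conf} finishes the proof.
\end{proof}

Theorem \ref{t:arc} covers every $x(0)\in\B(\epsilon_r)$, with a weight that may depend on $x(0)$, as in \cite{pagone2022}. If $W$ is bounded on $\B(\epsilon_r)$, it gives Definition \ref{d:stab} with $\delta_a=\epsilon_r$ for every $\epsilon<\epsilon_r$.

\section{COUNTEREXAMPLES}\label{ex}
Both examples are smooth and have no state constraint. In both, the origin is an equilibrium of the closed loop, since $u=0$ is the only input of zero cost there.

\subsection{Reachability Is Not Enough}
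Take $T_p=2$, $U_C=[-4,4]$ and
\[
\dot x_1=u,\qquad \dot x_2=\sin^2x_2+x_1^2(1-x_1).
\]
The origin is isolated even among all equilibrium pairs $(x,u)$.

To check reachability, move $x_1$ linearly from $x_1(0)$ to $s\in[1,3]$ during $[0,1]$, and linearly back to $0$ during $[1,2]$. From $x(0)=0$ this gives
\[
x_2(2)=\tfrac23s^2-\tfrac12s^3+\int_0^2\sin^2x_2\,\mathrm{d}\tau ,
\]
which is at least $1/6$ for $s=1$ and at most $-11/2$ for $s=3$. These signs persist for $x(0)$ in some ball $\B(\epsilon_r)$ with $\epsilon_r\le1/2$. By the intermediate value theorem, each such state is steered to $0$ for some $s$, with $|u|\le4$. So all the hypotheses of \cite[Theorem 1]{pagone2022} hold.

In $\B(1)$, however, $\dot x_2\ge\sin^2x_2$. Every solution with $x_2(0)>0$ therefore leaves $\B(1)$, whatever the input. No ball $\B(\epsilon)$ with $\epsilon\le\epsilon_r$ is locally stable, either in the sense of (i) or as a set in the sense of Lyapunov, for any $\mathbf{P}$ and any $T_S$. Hence neither Assumption \ref{a:usc} in Theorem \ref{t:main} nor the condition on $W_S$ in Theorem \ref{t:arc} can be dropped.

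\subsection{The Sampling Time Cannot Be Arbitrary}
Take
\[
\dot x=x+u,\qquad U_C=[-1,1],\qquad \mathbf{Q}=16,\qquad \mathbf{R}=1,\qquad T_S=T_p=\ln2 .
\]
The origin is the only equilibrium for $u=0$. Holding an input $v$ gives $x_{k+1}=2x_k+v$, so $v=-2x$ steers any $x\in\B(1/2)$ to $0$. Being convex and finite there, $W$ is continuous on $\B(1/4)$. Thus Assumptions \ref{a:reg}--\ref{a:usc} hold with $\epsilon_r=1/4$.

Fix any $p>0$. The problem is strictly convex and has a unique minimizer from every state. With $\mathrm{sat}$ the projection onto $[-1,1]$, the minimum principle reads
\[
u^*=-\mathrm{sat}(\lambda/2),\qquad \dot\lambda=-\lambda-32\hat x,\qquad \lambda(T_p)=2pz .
\]
Integrating backward from $T_p$ shows that $\hat x$ and $\lambda$ keep the sign of $z$, and that $|\lambda|$ is largest at $\tau=0$. So either $u^*(0)=-\mathrm{sign}\,x$, or the input never saturates. In the second case $u^*(0)=-K(0)x$, where
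\[
-\dot K=16+2K-K^2,\qquad K(T_p)=p .
\]
The right-hand side is at least $8$ for $0\le K\le4$, and $T_p>1/2$, so $K(0)\ge4$. Therefore
\begin{equation}\label{eq:maps}
x_{k+1}=2x_k-\mathrm{sign}\,x_k\qquad\text{or}\qquad x_{k+1}=(2-K(0))\,x_k .
\end{equation}
In both cases $|x_{k+1}|\ge2|x_k|$ whenever $|x_k|\le1/4$. A solution that eventually stays in $\B(1/4)$ must then have $x_k=0$ for some $k$. Each step of \eqref{eq:maps} applies one of three invertible affine maps, so only countably many initial states have this property. Both (i) and (ii) thus fail, for every $\epsilon\le\epsilon_r$ and every terminal weight.

\section{CONCLUSIONS}\label{concl}
Local reachability and a choice of terminal weight do not guarantee finite-time practical stability, contrary to \cite[Theorem 1]{pagone2022}. The conclusion does hold for sufficiently small balls if the cost of reaching the reference is also upper semicontinuous, the weight is large, and the sampling is then fast enough. The proof reduces to a penalty limit and the inequality \eqref{eq:key}. Neither added condition can be dropped, but we do not claim that upper semicontinuity is the weakest possible hypothesis.

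\end{document}
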